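\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}

\newtheorem{standing}{Standing Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\x}{\bs{x}}
\newcommand{\z}{\bs{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\col}{\operatorname{col}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short proof of linear convergence for fully-distributed
proximal Nash equilibrium seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Bianchi, Belgioioso and Grammatico that a proximal
best-response with one round of communication per iteration converges linearly
to the Nash equilibrium of a strongly monotone game. We give a short proof that
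uses no operator theory and no preconditioning matrix. It follows two scalars:
the error of the agents' average estimate and their disagreement. The local
optimality conditions yield one inequality between consecutive values of these
scalars, from which the Cauchy--Schwarz inequality in the plane gives a
contraction. The assumptions, the step sizes and the rate are those of the
original theorem. The constant in front of the rate is never larger, and the
same proof covers time-varying directed networks with doubly stochastic weights.
\end{abstract}

\section{Introduction}
Nash equilibrium (NE) problems model networks of self-interested agents with
coupled costs, such as firms competing in a market \cite{KNS}. Under
\emph{partial-decision information}, no agent observes the whole action profile,
so each one acts on an estimate built by communicating with its neighbors. The
difficulty in the analysis is that gradients evaluated at different estimates do
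not inherit the monotonicity of the game.

\emph{Literature review:}
Bianchi, Belgioioso and Grammatico introduced a proximal best-response for this
setting and proved that it converges linearly \cite[Th.~2]{BBG}. Their proof
identifies the NE with the zero of a set-valued operator, and the algorithm with
the resolvent of a preconditioned version of that operator. It then imports a
restricted strong monotonicity property from Pavel \cite[Lem.~3]{Pavel} (see
also \cite{GP}), transfers it to the metric of the preconditioner, and applies
an abstract proximal-point theorem. The only other proof we know, in the journal
paper \cite{BBG2}, takes the same route in greater generality. For gradient
play, Tatarenko and Nedi\'c \cite{TN} and Bianchi and Grammatico \cite{BG} argue
directly, by separating the average of the estimates from the disagreement.
These analyses are the closest to ours, but they concern different algorithms
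and lead to different step-size conditions. The recent study of regularized best
responses in \cite{LTB} assumes access to the rivals' decisions.

\emph{Contribution:}
We show that the proximal scheme also has a direct analysis, with no loss in the
constants.
\begin{itemize}
\item We prove \cite[Th.~2]{BBG} from a single scalar inequality, which replaces
the operator-theoretic steps listed above. No lemma of \cite{BBG} or
\cite{Pavel} is assumed (\S\ref{sec:conv}).
\item The proof uses the network only through a contraction factor. Hence it
applies to time-varying graphs, a case left for future work in \cite{BBG}. It
also gives a constant below $2$ on every fixed network of at least three agents
(\S\ref{sec:conv}--\S\ref{sec:rate}).
\item We show that the Euclidean distance to the NE can increase for admissible
step sizes, so the one scalar weight in our proof cannot be dropped
(\S\ref{sec:example}).
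\end{itemize}
Three ideas are borrowed. The splitting into average and disagreement is
standard \cite{Pavel,TN,BG}. The estimate \eqref{eq:game}, which we prove in
full, is the computation behind \cite[Lem.~3]{Pavel} and the origin of the
constants in the theorem. The final use of Cauchy--Schwarz is classical for
proximal methods \cite{Rock}, and appears in the proof of \cite[Th.~1]{BBG}.
What we add is to apply the splitting to the inner product of two
\emph{consecutive} errors, which removes the need for a preconditioned metric.

\emph{Basic notation:}
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and
norm, and matrices carry the induced norm. The symbol $\col$ stacks vectors,
$\otimes$ is the Kronecker product, and $\one\in\R^N$ is the vector of ones.
Eigenvalues of a symmetric matrix are ordered as
$\lambda_{\min}=\lambda_1\le\lambda_2\le\cdots$.

\section{Mathematical background}
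The setting is that of \cite{BBG}. There are $N\ge2$ agents, indexed by
$\I=\{1,\dots,N\}$. Agent $i$ picks $x_i\in\Omega_i\subseteq\R^{n_i}$ and pays
$J_i(x_i,x_{-i})$, where $x_{-i}$ collects the other actions. We write
$x=\col((x_i)_{i\in\I})\in\R^n$. A profile $x^*$ is a NE if each $x_i^*$
minimizes $J_i(\cdot,x^*_{-i})$ over $\Omega_i$.

\begin{standing}
Every $\Omega_i$ is a nonempty closed convex set. Every $J_i:\R^n\to\R$ is
continuous, and is convex and of class $C^1$ in $x_i$.
\end{standing}

Set $F_i:=\nabla_{x_i}J_i$ and $F:=\col((F_i)_{i\in\I})$. By first-order
optimality, $x^*\in\prod_i\Omega_i$ is a NE exactly when
\begin{equation}\label{eq:NE}
\langle F_i(x^*),y-x_i^*\rangle\ge0
\qquad\forall y\in\Omega_i,\ \forall i\in\I.
\end{equation}

\begin{standing}
There are $\mu,\theta_0>0$ such that
$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ and
$\|F(x)-F(y)\|\le\theta_0\|x-y\|$ for all $x,y\in\R^n$.
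\end{standing}

A variational inequality with a continuous, strongly monotone map on a nonempty
closed convex set has exactly one solution \cite[Th.~2.3.3]{FP}. Thus the game
has a unique NE, denoted by $x^*$ from now on.

\section{Distributed Nash equilibrium seeking}
The agents communicate over a graph with weight matrix
$W=[w_{i,j}]\in\R^{N\times N}$, whose entries are positive on the edges and zero
elsewhere.

\begin{standing}
The graph is undirected and connected, with a self-loop at each node. Moreover,
$W=W^\top$ and $W\one=\one$.
\end{standing}

Define
\[
V:=\tfrac12(I+W),\quad \lambda:=\lambda_2(I-W),\quad
\sigma:=1-\tfrac{\lambda}{2}.
\]
The eigenvalues of $V$ lie in $(0,1]$ by Gershgorin's theorem, and the
eigenvalue $1$ is simple by connectedness. The second largest one is
$\sigma\in(0,1)$. Therefore
\begin{equation}\label{eq:mix}
\begin{gathered}
V\one=\one,\qquad \one^\top V=\one^\top,\\
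\|Vv\|\le\sigma\|v\|\quad\text{whenever }\one^\top v=0.
\end{gathered}
\end{equation}

Agent $i$ stores a vector $\x_i=\col((\x_{i,j})_{j\in\I})\in\R^n$. The block
$\x_{i,i}=x_i$ is its action, and the other blocks, denoted by $\x_{i,-i}$, are
its estimates of the rivals' actions. Algorithm~\ref{alg} is the iteration of
\cite{BBG}, with step size $\alpha>0$. It is well defined, since each agent
minimizes a continuous, strongly convex function over a nonempty closed convex
set.

\begin{algorithm}[t]
\caption{Proximal NE seeking, from \cite{BBG}}\label{alg}
Given $x_i^0\in\Omega_i$ and $\x^0_{i,-i}\in\R^{n-n_i}$, each agent $i$
computes, for $k=0,1,\dots$,
\begin{align*}
\x_{i,-i}^{k+1}&=\tfrac12\Bigl(\x_{i,-i}^k
 +{\textstyle\sum_j}w_{i,j}\x_{j,-i}^k\Bigr),\\
x_i^{k+1}&=\argmin_{y\in\Omega_i}\Bigl\{J_i(y,\x_{i,-i}^{k+1})
 +\tfrac1{2\alpha}\|y-x_i^k\|^2\\
&\hspace{5.5em}+\tfrac1{2\alpha}
 \bigl\|y-{\textstyle\sum_j}w_{i,j}\x_{j,i}^k\bigr\|^2\Bigr\}.
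\end{align*}
\end{algorithm}

\section{Convergence analysis}\label{sec:conv}
We first reduce one iteration of Algorithm~\ref{alg} to a scalar inequality, and
then deduce the rate. Let $\x:=\col((\x_i)_{i\in\I})$, $\x^*:=\one\otimes x^*$
and
\[
\bs F(\x):=\col((F_i(\x_i))_{i\in\I}),
\]
so that $\bs F(\one\otimes y)=F(y)$. Let $\theta$ be any Lipschitz constant of
$\bs F$. The choice $\theta=\theta_0$ is always valid, as one sees by summing
$\|F_i(\x_i)-F_i(\bs y_i)\|^2\le\theta_0^2\|\x_i-\bs y_i\|^2$ over $i$.

\subsection{A scalar inequality}
Write $\x^k=\one\otimes\bar x^k+\bs d^k$, where
$\bar x^k:=\frac1N\sum_i\x_i^k$ is the average estimate, and put
\begin{gather*}
a_k:=\sqrt N\,\|\bar x^k-x^*\|,\qquad b_k:=\|\bs d^k\|,\\
g_k:=\langle\bs F(\x^k)-F(x^*),\,x^k-x^*\rangle .
\end{gather*}
The $N$ blocks of $\bs d^k$ sum to zero, so $\bs d^k$ is orthogonal to every
vector $\one\otimes y$. In particular, $\|\x^k-\x^*\|^2=a_k^2+b_k^2$.

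\begin{lemma}\label{lem}
For all $\alpha>0$ and $k\ge0$,
\begin{equation}\label{eq:step}
a_{k+1}^2+b_{k+1}^2+\tfrac\alpha2g_{k+1}
\le a_ka_{k+1}+\sigma b_kb_{k+1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\z:=(V\otimes I_n)\x^k$. Then $\x_{i,-i}^{k+1}=\z_{i,-i}$, and the function
minimized by agent $i$ has gradient
$F_i(\x_i^{k+1})+\frac2\alpha(x_i^{k+1}-\z_{i,i})$ at $x_i^{k+1}$. By
optimality, its inner product with $x_i^*-x_i^{k+1}$ is nonnegative. Adding
\eqref{eq:NE} with $y=x_i^{k+1}$ gives
\begin{align*}
\tfrac\alpha2\langle F_i(\x_i^{k+1})&-F_i(x^*),\,x_i^{k+1}-x_i^*\rangle\\
&\le\langle\z_{i,i}-x_i^{k+1},\,x_i^{k+1}-x_i^*\rangle\\
&=\langle\z_i-\x_i^{k+1},\,\x_i^{k+1}-x^*\rangle .
\end{align*}
Summing over $i$, we obtain
\[
\|\x^{k+1}-\x^*\|^2+\tfrac\alpha2g_{k+1}
\le\langle\z-\x^*,\,\x^{k+1}-\x^*\rangle .
\]
By the first line of \eqref{eq:mix} and orthogonality, the right side equals
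\[
N\langle\bar x^k-x^*,\bar x^{k+1}-x^*\rangle
+\langle(V\otimes I_n)\bs d^k,\bs d^{k+1}\rangle .
\]
By the second line of \eqref{eq:mix}, this is at most
$a_ka_{k+1}+\sigma b_kb_{k+1}$.
\end{proof}

\subsection{Linear convergence}
The right side of \eqref{eq:step} is the inner product of two consecutive points
of the planar sequence $(a_k,\sqrt\sigma\,b_k)$. In the Appendix we show that
their length
\[
r_k:=\sqrt{a_k^2+\sigma b_k^2}
\]
shrinks by a fixed factor at each iteration. The factor is expressed through the
same constants as in \cite{BBG}:
\begin{equation}\label{eq:M}
\begin{gathered}
M:=\alpha\begin{bmatrix}
\frac\mu N&-\frac{\theta_0+\theta}{2\sqrt N}\\[3pt]
-\frac{\theta_0+\theta}{2\sqrt N}&\frac\lambda\alpha-\theta
\end{bmatrix},\qquad \rho_\alpha:=\lambda_{\min}(M),\\
\alpha_{\max}:=\frac{4\mu\lambda}{(\theta_0+\theta)^2+4\mu\theta}.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm}
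Let $0<\alpha<\alpha_{\max}$. Then $\rho_\alpha>0$, and every sequence generated
by Algorithm~\ref{alg} satisfies, for all $k\ge0$,
\begin{equation}\label{eq:main}
\|\x^k-\x^*\|\le\frac1{\sqrt\sigma}
\left(\frac1{1+\rho_\alpha/2}\right)^{\!k}\|\x^0-\x^*\|.
\end{equation}
In particular, with $\Phi:=I_{Nn}+W\otimes I_n$, the bound of
\cite[Th.~2]{BBG} holds:
\[
\|\x^k-\x^*\|\le\sqrt{\tfrac{\|\Phi\|}{\lambda_{\min}(\Phi)}}
\left(\tfrac1{1+\rho_\alpha/\|\Phi\|}\right)^{k}\|\x^0-\x^*\|.
\]
\end{theorem}

\begin{remark}[Time-varying networks]
The proof of \eqref{eq:main} uses no property of $W$ other than
\eqref{eq:mix}, and the definition of $r_k$ involves the network only through
$\sigma$. Suppose that iteration $k$ uses a doubly stochastic matrix $W_k$, not
necessarily symmetric, and that all the matrices $\frac12(I+W_k)$ satisfy
\eqref{eq:mix} with a common $\sigma\in(0,1)$. Then \eqref{eq:main} holds with
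the same proof, after setting $\lambda:=2(1-\sigma)$ in \eqref{eq:M}. The
argument of \cite{BBG} does not directly cover this case, because it needs
$\Phi$ to define a fixed inner product.
\end{remark}

\section{Discussion on the convergence rate}\label{sec:rate}
The two bounds in Theorem~\ref{thm} have the same rate, since $\|\Phi\|=2$. The
constant of \cite{BBG} depends on the smallest eigenvalue of $V$, while that of
\eqref{eq:main} depends on the second largest. From
$1+(N-1)\sigma\ge\operatorname{tr}V>N/2$ we get
\[
\sigma>\frac{N-2}{2(N-1)},
\]
so $1/\sqrt\sigma<2$ whenever $N\ge3$. The constant of \cite{BBG} has no uniform
bound. On a ring with an even number of nodes, self-loop weights $\varepsilon$
and edge weights $(1-\varepsilon)/2$, we have
$\lambda_{\min}(\Phi)=2\varepsilon$, and that constant is $1/\sqrt\varepsilon$.

\section{Example: a two-team game}\label{sec:example}
One might hope to simplify further by replacing $r_k$ with $\|\x^k-\x^*\|$, as
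is done for gradient play in \cite{BG}. The following example, which is not
needed for Theorem~\ref{thm}, shows that this fails on part of the interval
$(0,\alpha_{\max})$.

Split $N=2m$ agents into teams $A$ and $B$ of size $m$. Take $\Omega_i=\R$,
$W=\frac1N\one\one^\top$ and
\begin{align*}
J_i(x)&=\tfrac\mu2x_i^2+\tfrac1m x_i{\textstyle\sum_{j\in B}}x_j,&& i\in A,\\
J_j(x)&=\tfrac\mu2x_j^2-\tfrac1m x_j{\textstyle\sum_{i\in A}}x_i,&& j\in B.
\end{align*}
Then $F(x)=(\mu I+K)x$, with $K$ skew-symmetric of norm one. Hence $x^*=0$ and
$\lambda=1$, and we may take $\theta_0=\sqrt{1+\mu^2}$ and
$\theta=\sqrt{\mu^2+1/m}$. Since $\alpha_{\max}/\mu\to4$ as $\mu\to0$ and
$m\to\infty$, the step $\alpha=7\mu/2$ is admissible for small $\mu$ and
large $m$.

For $j\in B$, initialize $x_j$ and all its estimates at $1$. For $i\in A$,
initialize $x_i$ at $-\mu$ and its estimates at $0$. With $\delta:=\mu/(2N)$,
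one iteration gives
\[
x_i^1=-\frac{9\mu/4+\delta}{1+7\mu^2/4},\qquad
x_j^1=\frac{1-7\mu\delta/4}{1+7\mu^2/4}
\]
for $i\in A$ and $j\in B$, while the estimates of $x_j$ remain equal to $1$. The
squares of the two numerators sum to at least $1+81\mu^2/16$. Thus
\begin{align*}
\frac{\|\x^1\|^2-\|\x^0\|^2}{m}
&\ge\frac{1+81\mu^2/16}{(1+7\mu^2/4)^2}-1-\mu^2\\
&=\tfrac9{16}\mu^2+O(\mu^4),
\end{align*}
which is positive for small $\mu$. So the distance to the NE increases, and the
constant in \eqref{eq:main} cannot be replaced by $1$.

\section{Conclusion and outlook}
The linear convergence of the algorithm of \cite{BBG} follows from first-order
optimality and the Cauchy--Schwarz inequality, once the squared disagreement is
weighted by the contraction factor of the network. We have not addressed whether
a similar scalar argument handles coupling constraints, as in \cite{BBG2}, or
graphs that are connected only jointly over time.

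\appendix[Proof of Theorem~\ref{thm}]
We have $M_{1,1}>0$ and
$\det M=\frac{\alpha\mu\lambda}{N}(1-\alpha/\alpha_{\max})>0$, so
$\rho_\alpha>0$.

Consider any iterate and omit its index. The vector
$x-\bar x=\col((\bs d_{i,i})_{i\in\I})$ is a subvector of $\bs d$, so
$\|x-\bar x\|\le b$. Also, $\|\bs F(\x)-F(\bar x)\|\le\theta b$ by the
definition of $\theta$. With Standing Assumption~2, these bounds give
\begin{align}
g&=\langle F(\bar x)-F(x^*),\,(\bar x-x^*)+(x-\bar x)\rangle\notag\\
&\quad+\langle\bs F(\x)-F(\bar x),\,x-x^*\rangle\notag\\
&\ge\tfrac\mu Na^2-\tfrac{\theta_0}{\sqrt N}ab
-\theta b\bigl(\tfrac a{\sqrt N}+b\bigr).\label{eq:game}
\end{align}
By \eqref{eq:M} and $\sigma\le1$, it follows that
$\alpha g+\lambda b^2\ge[a\ \,b]\,M\,[a\ \,b]^\top\ge\rho_\alpha r^2$. Since
$\sigma+\lambda/2=1$,
\[
a^2+b^2+\tfrac\alpha2g=r^2+\tfrac12(\alpha g+\lambda b^2)
\ge\bigl(1+\tfrac{\rho_\alpha}2\bigr)r^2 .
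\]
Lemma~\ref{lem} and the Cauchy--Schwarz inequality in $\R^2$ now yield
\[
\bigl(1+\tfrac{\rho_\alpha}2\bigr)r_{k+1}^2
\le a_ka_{k+1}+\sigma b_kb_{k+1}\le r_kr_{k+1}.
\]
Hence $r_{k+1}\le r_k/(1+\rho_\alpha/2)$, trivially so if $r_{k+1}=0$. This
proves \eqref{eq:main}, because
$\sqrt\sigma\,\|\x^k-\x^*\|\le r_k\le\|\x^k-\x^*\|$. Finally, the positive
definite matrix $\Phi=2V\otimes I_n$ has $\|\Phi\|=2$ and
$\lambda_{\min}(\Phi)\le2\sigma$, which gives the second bound.
\hfill$\blacksquare$

\end{document}
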